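# PERFECT SAMPLING FROM RANDOM MAPS WITHOUT DOEBLIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain generated by i.i.d. random maps that are almost surely continuous at each point. Each map can be inspected in full, but their law is unknown. On a compact metric space we construct a sampler that averages over the orderings of the maps seen so far. It produces nested sets shrinking to an exactly stationary point if and only if the stationary law is unique. If the space is also doubling, the Lipschitz constants of the maps are integrable, and a power of the transition probability contracts Wasserstein distance, then precision $\varepsilon$ takes $O(\log(1/\varepsilon))$ maps on average, even for expanding maps.

On a Polish space, a sampler with the same kind of output exists if the stationary law is unique, its support is accessible from every state, and a tightness bound for it is known. If some composition of the maps is also, with positive probability, constant on an open set of positive stationary measure, the point itself is obtained in finite time.

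## 1. Introduction

Propp and Wilson [18] sample the stationary law of a Markov chain by composing random maps backwards until the composition is constant. Their method looks only at the maps, and needs neither their law nor a rate of convergence. We ask which chains can be sampled perfectly from this information.

Let $w_{I_1},w_{I_2},\dots$ be i.i.d. random maps of a Polish space $X$, and put
$$\mathbf P(x,A)=\Pr(w_{I_1}(x)\in A),\qquad \hat Z_n=w_{I_1}\circ\cdots\circ w_{I_n}.$$
By results of Foss and Tweedie [8] and Athreya and Stenflo [2], $\hat Z_n$ can become constant with positive probability only under Doeblin's condition
$$\mathbf P^{n_0}(x,\cdot)\ge\alpha\nu(\cdot)\quad\text{for all }x\in X,\tag{1}$$
where $n_0\ge1$, $\alpha>0$ and $\nu$ is a probability measure. If the diameter of $\hat Z_n(X)$ merely tends to zero, one can still locate a stationary point to any precision [2, Remark 7]. Neither method works when the maps are onto, as for random matrices acting on projective space. Condition (1) also excludes most Harris chains on unbounded spaces [2, Remark 10].

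Athreya and Stenflo observed that the $N$ random inputs of their construction can be rearranged, which gives $N!$ stationary points. We use rearrangement to dispense with coalescence. The average over all orderings can forget the starting point although no single ordering does, and the extent of this forgetting can be read off from the maps.

Our samplers announce nested sets that shrink to a point whose law is exactly stationary. For maps that are almost surely continuous at each point, we prove the following.

(i) On a compact space, one explicit sampler succeeds whenever the stationary law is unique, and only then (Theorem 1).

(ii) On a compact doubling space it reaches precision $\varepsilon$ after $O(\log(1/\varepsilon))$ maps on average, provided that the Lipschitz constants are integrable and a power of $\mathbf P$ contracts Wasserstein distance (Theorem 2). The contracting coupling may be unrelated to the maps and need not be known. The order cannot be improved in general.

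(iii) On a Polish space, it suffices to have uniqueness, accessibility of the support, and a known tightness bound for the stationary law. Under a local coalescence condition, the point is then found in finite time (Theorem 3). No rate of convergence is assumed.

Cost means the number of maps read. Like the Propp–Wilson test for constancy, our procedures examine maps on whole sets, and we make no claim about their arithmetic cost.

Perfect samplers for unknown finite chains go back to Asmussen, Glynn and Thorisson [1]; see also [14], [19]. General constructions beyond (1) use a dominating process [12], [6], or explicit drift and minorization constants [7]. Glynn and Rhee [10] obtain unbiased estimators for Harris chains and contracting chains, but these are signed and do not give samples. For a known computable dynamical system on a compact space, a unique invariant measure is computable [9]. We know of no earlier perfect sampler for random maps of unknown law on a general compact space that needs only continuity and uniqueness.

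Section 2 describes the model and proves three facts about averages of random maps. Sections 3 and 4 treat compact and Polish spaces respectively. Section 5 contains applications and counterexamples.

## 2. Random maps and samplers

### 2.1. Samplers

Let $(X,d)$ be a complete separable metric space, $S$ a standard Borel space, and $w:X\times S\to X$ a Borel map. Write $w_s=w(\cdot,s)$. The *labels* $I_1,I_2,\dots$ are independent with law $\mu$ on $S$. We use the conditions

**(F)** For each $x\in X$, the map $w_s$ is continuous at $x$ for $\mu$-almost every $s$.

**(U)** $\mathbf P$ has exactly one stationary law, denoted by $\pi$.

Under (F), Fubini's theorem shows that a composition of independent maps is almost surely continuous at any given point. In particular, $\mathbf P$ has the Feller property.

A *sampler* knows $w$ but not $\mu$. It reads labels one at a time, may use independent random numbers, and announces a decreasing sequence of nonempty Borel sets, each after finitely many labels. Let $T(\varepsilon)$ be the number of labels read when a set of diameter at most $\varepsilon$ is first announced.

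The sampler *converges* if $T(\varepsilon)<\infty$ for all $\varepsilon>0$. The closures of the announced sets then have exactly one common point $Y$. Under (U), we say that the sampler *succeeds* if it converges almost surely and $Y$ has law $\pi$. Output of this kind is also called $\varepsilon$-strong simulation [3].

**Remark 1.** The exceptional set in (F) may depend on $x$. For example, the quantile representation [2, Proposition 3] of any Feller kernel on $\mathbb R$ satisfies (F).

**Remark 2.** Infima over $x$ of jointly Borel functions are universally measurable. We allow universally measurable decisions and complete all probability spaces.

### 2.2. Averages of random maps

Put
$$W_s(x,\cdot)=\tfrac12\delta_x+\tfrac12\delta_{w_s(x)},\qquad \mathbf Q=EW_{I_1}=\tfrac12(\mathrm{Id}+\mathbf P).$$
The kernels $\mathbf P$ and $\mathbf Q$ have the same stationary laws. In a product of kernels, the leftmost step is taken first.

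An *average of length $\ell$ on $m$ labels* is a convex combination $G$, with nonrandom weights, of products $W_{I_{i_1}}\cdots W_{I_{i_\ell}}$ in which $i_1,\dots,i_\ell\le m$ are distinct. Then $EG=\mathbf Q^\ell$. For a stationary law $\pi$ and Borel sets $B$ and $C\neq\emptyset$, it follows that
$$\pi(B)=E\int G(x,B)\,d\pi(x)\ \ge\ \pi(C)\,E\inf_{x\in C}G(x,B).\tag{2}$$
Two examples are
$$G_{\ell,r}=\frac1r\sum_{i=0}^{r-1}W_{I_{i\ell+1}}\cdots W_{I_{i\ell+\ell}},\qquad K_n=\frac1{n!}\sum_\sigma W_{I_{\sigma(1)}}\cdots W_{I_{\sigma(n)}},$$
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. We put $K_0=\mathrm{Id}$.

The next two propositions adapt classical arguments; compare Breiman [5] and Wald [20].

**Proposition 1.** *Under (F) and (U), every compact $F\subseteq X$ satisfies*
$$\limsup_{\ell\to\infty}\ \sup_{x\in X}\mathbf Q^\ell(x,F)\le\pi(F).$$

*Proof.* Embed $X$ topologically as a dense Borel subset of a compact metric space $\bar X$. Choose measures $\lambda_\ell=\mathbf Q^\ell(x_\ell,\cdot)$ along a subsequence so that $\lambda_\ell(F)$ tends to the upper limit and $\lambda_\ell\to\lambda$ weakly on $\bar X$. Let $\lambda'$ be the restriction of $\lambda$ to $X$.

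The total variation distance between $\lambda_\ell\mathbf Q$ and $\lambda_\ell$ is at most that between $\mathrm{Bin}(\ell+1,\frac12)$ and $\mathrm{Bin}(\ell,\frac12)$, which tends to zero. If $h\ge0$ is continuous on $\bar X$, then $\mathbf Qh$ is continuous on $X$ and has a nonnegative lower semicontinuous extension to $\bar X$. Hence
$$\lambda'(\mathbf Qh)\le\liminf\lambda_\ell(\mathbf Qh)=\lambda(h),$$
that is, $\lambda'\mathbf Q\le\lambda$. The measure $\lambda'\mathbf Q$ is carried by $X$ and has the same mass as $\lambda'$, so it equals $\lambda'$. Thus $\lambda'=c\pi$ with $0\le c\le1$. Since $F$ is closed in $\bar X$, we get $\lim\lambda_\ell(F)\le\lambda'(F)\le\pi(F)$. □

**Proposition 2.** *Under (F), if $C$ is compact and nonempty and $O$ is open, then*
$$\lim_{r\to\infty}E\inf_{x\in C}G_{\ell,r}(x,O)=\inf_{x\in C}\mathbf Q^\ell(x,O).$$

*Proof.* Each expectation is at most the right side. For the other direction let $g=G_{\ell,1}(\cdot,O)$ and $\eta>0$. For each $x$, the function $g$ is almost surely lower semicontinuous at $x$. By monotone convergence, some open ball $V_x$ about $x$ has $E\inf_{V_x}g\ge\mathbf Q^\ell(x,O)-\eta$.

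Cover $C$ by finitely many such balls $V$ with centres in $C$. Then
$$\inf_{x\in C}G_{\ell,r}(x,O)\ge\min_V\frac1r\sum_{i=1}^r\inf_Vg_i,$$
where the $g_i$ are independent copies of $g$. Apply the law of large numbers and let $\eta\to0$. □

The average over all permutations does almost as well as any average on fewer labels. A sampler therefore need not know which average suits $\mu$.

**Proposition 3.** *If $G$ is an average on $m$ labels and $n\ge4m$, then for every Borel set $B$,*
$$E\inf_xK_n(x,B)\ge(1-e^{-n/8})\,E\inf_xG(x,B).$$

*Proof.* Let $G$ have length $\ell$, and write $b_n(k)=\binom nk2^{-n}$. Let $M_k$ be the kernel that applies a uniformly chosen ordered selection of $k$ of the first $n$ maps. Expanding the factors $W_s$ gives $K_n=\sum_kb_n(k)M_k$.

For $k\le n-m$, let $V_k$ be the kernel that applies $w_{I_{m+1}},\dots,w_{I_{m+k}}$ in turn. A superscript $\sigma$ will indicate that the first $n$ labels have been permuted by $\sigma$. Since $V_k$ and $G$ use different labels,
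$$\frac1{n!}\sum_\sigma V_k^\sigma G^\sigma=\sum_ab_\ell(a)M_{k+a}.$$
Multiply by $b_{n-\ell}(k)$ and sum over $k\le n-m$. As $b_{n-\ell}*b_\ell=b_n$, the result is at most $K_n$. Therefore
$$K_n(x,B)\ge\Big(\sum_{k\le n-m}b_{n-\ell}(k)\Big)\frac1{n!}\sum_\sigma\inf_yG^\sigma(y,B)\quad\text{for all }x.$$
The first factor is at least $\Pr(\mathrm{Bin}(n,\frac12)\le3n/4)\ge1-e^{-n/8}$, by Hoeffding's inequality. Each $G^\sigma$ has the law of $G$, so taking expectations completes the proof. □

## 3. Perfect sampling on compact spaces

In this section $X$ is compact, and is scaled to have diameter at most one.

### 3.1. The permutation sampler

For $j\ge1$, fix and order a maximal $2^{-j-2}$-separated set $N_j$. Draw $r_j$ uniformly from $[2^{-j-2},2^{-j-1}]$, independently of everything else. At level $j$, assign each point to the first member of $N_j$ at distance less than $r_j$ from it. Points with the same assignments at levels $1,\dots,j$ form a *cell of level $j$*.

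These cells partition $X$ and have diameter at most $2^{-j}$. The only cell of level zero is $X$. The *children* of a cell are the cells of the next level that it contains. Cells of different levels are regarded as distinct.

The open ball $B(x,\delta)$ lies in one cell of level $j$ unless $|d(x,a)-r_i|<\delta$ for some $i\le j$ and $a\in N_i$. Hence
$$\Pr\big(B(x,\delta)\text{ meets two cells of level }j\big)\le\delta\sum_{i=1}^j2^{i+3}|N_i|.\tag{3}$$
In particular, any given probability measure almost surely gives zero mass to all cell boundaries.

For a cell $B$ of level $j$, define
$$\nu_n(B)=\inf_xK_n(x,B)\quad\text{if }j\le n,\qquad\nu_n(B)=0\quad\text{if }j>n.$$
Let $\bar\nu_n(B)$ be the mean of the $n$ values of $\nu_{n-1}(B)$ obtained by leaving out one of $I_1,\dots,I_n$.

If $K_n^{(i)}$ denotes the permutation average with $I_i$ left out, then $K_n=\frac1n\sum_iW_{I_i}K_n^{(i)}$. This gives the first of the inequalities
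$$\bar\nu_n(B)\le\nu_n(B),\qquad\sum_{B'\text{ child of }B}\nu_n(B')\le\nu_n(B).\tag{4}$$
The second holds because a sum of infima is at most the infimum of the sum.

The **permutation sampler** runs as follows.

1. Put $n=0$, announce $X$, and make it the current cell.
2. Increase $n$ by one and read $I_n$.
3. If the current cell is $B$, select its child $B'$ with probability
$$\frac{\nu_n(B')-\bar\nu_n(B')}{\nu_n(B)-\sum_{B''\text{ child of }B}\bar\nu_n(B'')},\tag{5}$$
where $0/0=0$. With the remaining probability select no child.
4. If a child was selected, announce it, make it current, and return to step 3. Otherwise return to step 2.

By (4), the numbers (5) are nonnegative and have sum at most one.

**Remark 3.** The use of the common part of the rows of a kernel comes from the multigamma coupler [15]; see [21] for backward products of kernels. The first inequality in (4) is a reverse-time martingale inequality, of the kind used for Bernoulli factories by Nacu and Peres [16] and by Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts [13]. Rule (5) carries their construction over to a tree.

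**Proposition 4.** *Fix the partitions. For every $\mu$ and every cell $B$, the probability that $B$ is announced after at most $n$ labels is $E\nu_n(B)$.*

*Proof.* Call this event $D_n(B)$, and let $\mathcal E_n$ be the $\sigma$-algebra generated by the symmetric functions of $I_1,\dots,I_n$. We prove that
$$\Pr(D_n(B)\mid\mathcal E_n)=\nu_n(B)\tag{6}$$
by induction on $n$ and, for fixed $n$, on the level. It is clear when $n=0$ or the level is zero.

Assume (6) for $n-1$. Conditioning in addition on the independent label $I_n$ does not change it. Since $\mathcal E_n\subseteq\sigma(\mathcal E_{n-1},I_n)$, exchangeability gives
$$\Pr(D_{n-1}(B)\mid\mathcal E_n)=E(\nu_{n-1}(B)\mid\mathcal E_n)=\bar\nu_n(B)$$
for all cells $B$.

Now assume (6) for $n$ and a cell $B$. Step 3 is carried out at $B$ in round $n$ precisely on the event $D_n(B)\setminus\bigcup_{B''}D_{n-1}(B'')$, where $B''$ runs over the children of $B$. The conditional probability of this event is the denominator in (5). As (5) is $\mathcal E_n$-measurable, a child $B'$ is announced in round $n$ with conditional probability $\nu_n(B')-\bar\nu_n(B')$. Adding $\bar\nu_n(B')$ gives (6) for $B'$. □

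**Theorem 1.** *Let $X$ be compact and let $\mu$ satisfy (F).*

*(a) If the stationary law is unique, the permutation sampler succeeds.*

*(b) If there is more than one stationary law, the permutation sampler fails to converge with positive probability. When $S$ contains a copy of $X$ labelling the constant maps, the same is true of every sampler that succeeds for all laws satisfying (F) and (U).*

*Proof.* (a) Fix partitions whose cell boundaries are $\pi$-null. Let $B$ be a cell with interior $B^\circ$. Apply Proposition 1 to $X\setminus B^\circ$, then Proposition 2 with $C=X$, and then Proposition 3. This gives
$$\liminf_nE\nu_n(B)\ge\pi(B^\circ)=\pi(B).$$
By (2), $E\nu_n(B)\le\pi(B)$. So, by Proposition 4, each cell $B$ is eventually announced with probability $\pi(B)$. Every level is therefore reached almost surely, and the announced sequence has the law of the sequence of cells containing a $\pi$-distributed point. Hence $Y$ has law $\pi$.

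(b) Enlarging $S$ does not affect the permutation sampler under $\mu$. In view of (a), it is enough to prove the second assertion.

Suppose that such a sampler converges almost surely under $\mu$, and let $\pi$ be any stationary law. For $0<t<1$, define $\mu_t$ as follows. With probability $1-t$ take a label from $\mu$, and otherwise take a constant map whose value has law $\pi$. Then $\mu_t$ satisfies (F), and $\pi$ is the only stationary law of its kernel $(1-t)\mathbf P+t\pi$.

Let $F$ be closed. Let $D$ be the event that, within $n$ labels, the sampler announces a set of diameter at most $\varepsilon$ whose closure meets $F$. Since $\mu_t\ge(1-t)\mu$ and the sampler succeeds under $\mu_t$,
$$(1-t)^n\Pr\nolimits_\mu(D)\le\Pr\nolimits_{\mu_t}(D)\le\pi\{x:d(x,F)\le\varepsilon\}.$$
Let $t\to0$, then $n\to\infty$, and then $\varepsilon\to0$. We get $\Pr_\mu(Y\in F)\le\pi(F)$ for all closed $F$, so $Y$ has law $\pi$. As $\pi$ was arbitrary, the stationary law is unique. □

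### 3.2. The number of maps

A metric space is *doubling* if every ball is covered by a bounded number of balls of half the radius. For a kernel $R$, let $\mathrm{Lip}(R)$ be the least $a$ such that, for all $x,y$, the measures $R(x,\cdot)$ and $R(y,\cdot)$ have a coupling with mean distance at most $a\,d(x,y)$. This quantity is convex and submultiplicative. Consider the condition

**(W)** $E\,\mathrm{Lip}(w_{I_1})<\infty$, and $\mathrm{Lip}(\mathbf P^k)<1$ for some $k\ge1$.

Its second part says that $\mathbf P^k$ contracts Wasserstein distance, or has positive curvature in the sense of Ollivier [17]. Condition (W) implies (F) and (U).

**Theorem 2.** *Let $X$ be compact and doubling, and assume (W). There are constants $C,c>0$, depending on $X$, $w$ and $\mu$, such that the permutation sampler satisfies*
$$\Pr(T(\varepsilon)>n)\le C\varepsilon^{-C}e^{-cn},\qquad n\ge0,\quad0<\varepsilon\le\tfrac12.$$
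*In particular, $ET(\varepsilon)=O(\log(1/\varepsilon))$.*

**Remark 4.** The order cannot be improved in general. Take $X=\{0,1\}^{\mathbb N}$, with distance $2^{-k}$ between sequences whose longest common prefix has length $k$, and let $w_s$ prefix the digit $s$. Suppose that a sampler succeeds for two distinct nondegenerate laws $\mu,\mu'$ on $\{0,1\}$, with relative entropy $D(\mu\|\mu')=D$. The first $j$ digits of $Y$ have relative entropy $jD$. They are determined by the run up to $T(2^{-j})$, which by Wald's identity has relative entropy $D\,E_\mu T(2^{-j})$ when this mean is finite. Thus $E_\mu T(2^{-j})\ge j$.

A finite average of maps need not inherit the contraction of $\mathbf P$. We show instead that a large enough average contracts *random* functions, viewed as Lipschitz maps from $X$ into $L^q$.

*Proof of Theorem 2.* By the doubling property, $|N_j|$ grows at most exponentially and each cell has boundedly many children. Choose $b\ge2$ so that, for all $j\ge1$, both the number of cells of level $j$ and the sum in (3) are at most $b^j$. Choose $q\ge2$ with $b^{1/q}\le3/2$.

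*Step 1: choice of an average.* By (W), $\mathrm{Lip}(\mathbf P^n)\le C_0\theta^n$ for some $C_0$ and $\theta<1$. Hence $\mathrm{Lip}(\mathbf Q^\ell)\le C_0((1+\theta)/2)^\ell$. Fix $\ell$ for which this is at most $1/8$.

A *block* is a product $H$ of $\ell$ independent factors $W_{I_i}$. It satisfies
$$EH=\mathbf Q^\ell,\qquad\mathrm{Lip}(H)\le\xi:=\prod_i\tfrac12\big(1+\mathrm{Lip}(w_{I_i})\big),\qquad E\xi<\infty.$$
Choose $\Lambda\ge1$ with $E(\xi;\xi>\Lambda)\le1/16$, and an integer $r\ge256\Lambda^2q$. A *layer* is the mean of $r$ independent blocks. For independent layers $A_1,\dots,A_L$, put $G=A_L\cdots A_1$. This is an average on $r\ell L$ labels.

Write $\operatorname{osc}g=\sup g-\inf g$. We claim that every Lipschitz function $h$ satisfies
$$E\operatorname{osc}(Gh)\le12\cdot2^{-L}\,\mathrm{Lip}(h).\tag{7}$$

*Step 2: one layer.* Call a block *bad* if $\xi>\Lambda$, and *good* otherwise. Condition on which blocks are bad and on all their labels. The good blocks are then i.i.d. with mean
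$$R=\frac{\mathbf Q^\ell-E(H;\xi>\Lambda)}{\Pr(\xi\le\Lambda)}.$$
Let $\|\cdot\|_q$ be the $L^q$ norm under this conditioning. For a bounded random function $g$, put
$$[g]=\sup_{x\ne y}\frac{\|g(x)-g(y)\|_q}{d(x,y)}.$$
Minkowski's inequality, applied to a coupling, gives $[R'g]\le\mathrm{Lip}(R')[g]$ for every nonrandom kernel $R'$. Apply this to $\mathbf Q^\ell$, and integrate it over the bad values of $H$. Since $\Pr(\xi>\Lambda)\le1/16$, we obtain
$$[Rg]\le\frac{1/8+1/16}{15/16}\,[g]=\tfrac15[g].$$

Now let $g=A_{t-1}\cdots A_1h$. Let $H_1,\dots,H_r$ be the blocks of $A_t$, with bounds $\xi_1,\dots,\xi_r$. They are conditionally independent of $g$. Fix $x,y$ and put $\Delta_i=H_ig(x)-H_ig(y)$. Then $\|\Delta_i\|_q\le\xi_i[g]\,d(x,y)$ for a bad block. For a good block, conditioning first on $H_i$ gives $\|\Delta_i\|_q\le\Lambda[g]\,d(x,y)$.

Given $g$, the good $\Delta_i$ are independent with mean $\Delta=Rg(x)-Rg(y)$. Symmetrization, Khintchine's inequality and the triangle inequality in $L^{q/2}$ give
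$$\Big\|\sum_{i\text{ good}}(\Delta_i-\Delta)\Big\|_q\le2\sqrt q\,\Big(\sum_{i\text{ good}}\|\Delta_i\|_q^2\Big)^{1/2}\le2\sqrt{qr}\,\Lambda[g]\,d(x,y).$$
Since $2\Lambda\sqrt{q/r}\le1/8$, we conclude that
$$[A_tg]\le\kappa_t[g],\qquad\kappa_t=\frac15+\frac18+\frac1r\sum_{i\text{ bad}}\xi_i.$$
Thus $[Gh]\le M:=\kappa_1\cdots\kappa_L\,\mathrm{Lip}(h)$. Without the conditioning, the $\kappa_t$ are independent and $E\kappa_t\le\frac15+\frac18+\frac1{16}<\frac12$. Hence $EM\le2^{-L}\mathrm{Lip}(h)$.

*Step 3: chaining.* Let $N_0$ be a single point. For $a\in N_j$, choose $p_j(a)\in N_{j-1}$ within distance $2^{1-j}$ of $a$. As $Gh$ is almost surely continuous,
$$\operatorname{osc}(Gh)\le2\sum_{j\ge1}\max_{a\in N_j}|Gh(a)-Gh(p_j(a))|.$$
The conditional mean of the $j$th maximum is at most $|N_j|^{1/q}2^{1-j}M\le2(3/4)^jM$. Summing and taking expectations proves (7).

*Step 4: cells.* For a cell $B$ of level $j\ge1$ and $\delta>0$, let
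$$h_B=\min\{1,\ d(\cdot,X\setminus B)/\delta\},$$
with $h_B=1$ if $B=X$. Then $h_B\le1_B$ and $\mathrm{Lip}(h_B)\le1/\delta$. Since $E\,\pi(Gh_B)=\pi(h_B)$, inequality (7) gives, for fixed partitions,
$$E\inf_xG(x,B)\ge\pi(h_B)-12\cdot2^{-L}/\delta.$$
By (3), the mean of $\sum_B\pi(h_B)$ over the partitions is at least $1-b^j\delta$.

Take $L=\lfloor n/(4r\ell)\rfloor$ and $\delta=2^{-L/2}$. For $n\ge j$, Propositions 3 and 4 yield
$$\Pr(T(2^{-j})>n)\le e^{-n/8}+13\,b^j\,2^{-L/2}.$$
For $n<j$, or $L=0$, the right side exceeds one. Taking $j=\lceil\log_2(1/\varepsilon)\rceil$ proves the theorem. □

## 4. Perfect sampling on Polish spaces

On an unbounded space the infimum defining $\nu_n$ is usually zero, and some prior information is needed (Example 4). We suppose that the sampler is given compact sets $C_1\subseteq C_2\subseteq\cdots$. For a law satisfying (U), consider the conditions

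**(T)** $\pi(C_i)\ge1-2^{-i}$ for all $i\ge1$.

**(R)** If $O$ is open and $\pi(O)>0$, then $\sum_n\mathbf P^n(x,O)>0$ for every $x\in X$.

**(L)** For some $n_0$ and some open $O$ with $\pi(O)>0$, the map $\hat Z_{n_0}$ is constant on $O$ with positive probability.

**Theorem 3.** *Let $X$ be Polish, and fix $w$ and $(C_i)$.*

*(a) There is one sampler that succeeds for every $\mu$ satisfying (F), (U), (R) and (T).*

*(b) There is one procedure that, for every such $\mu$ also satisfying (L), almost surely stops after finitely many labels and returns a point with law $\pi$.*

**Remark 5.** Positive Harris recurrence implies (U) and (R). Sets for (T) come from any known bound on $\int h\,d\pi$, where $h\ge0$ has compact sublevel sets. With $O=X$, condition (L) is condition (B) of [2], which characterizes success of the Propp–Wilson method. Here $O$ may be arbitrarily small, and neither $O$ nor $n_0$ has to be known.

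**Remark 6.** On a compact space, (T) holds with $C_i=X$, and (R) follows from (F) and (U) by Proposition 1.

We first give a criterion for sampling a finite distribution. The iteration in its proof is that of Keane and O'Brien [11]. Fix a class $\mathcal M$ of laws. A *routine* is a procedure that reads labels and stops almost surely for every $\mu\in\mathcal M$. Each call uses fresh labels. A *coin* is a routine with output 0 or 1.

**Proposition 5.** *Let $f(\mu)=(f_1(\mu),\dots,f_m(\mu))$ be a probability vector for each $\mu\in\mathcal M$. Assume that*

*(i) for each $\eta>0$, some routine returns $\hat f$ with $\Pr(\max_e|\hat f_e-f_e|>\eta)\le\eta$ for all $\mu\in\mathcal M$;*

*(ii) for each $e$ there are countably many coins whose success probabilities satisfy, for all $\mu\in\mathcal M$, both $p_{e,i}\le f_e$ and $\sup_ip_{e,i}>0$ whenever $f_e>0$.*

*Then some routine has output law $f(\mu)$ for all $\mu\in\mathcal M$.*

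*Proof.* List the pairs $(e,i)$ as $(e_t,i_t)$, $t\ge1$, with each pair occurring infinitely often. In round $t$, run (i) with $\eta_t=2^{-t}/(4m)$ and toss the coin $(e_t,i_t)$. Return $e_t$ if $\hat f_{e_t}\ge1/(2m)$ and the coin shows 1. Otherwise go on to the next round.

Some pair has $f_e\ge1/m$ and $p_{e,i}>0$. Each round devoted to this pair returns a value with probability at least $p_{e,i}/2$, so the procedure stops almost surely. Let $g$ be its output law. If $f_e<1/(4m)$, then round $t$ returns $e$ with probability at most $\eta_tf_e$, and so $g_e\le f_e$. If $f_e\ge1/(4m)$, then $g_e\le1\le4mf_e$. Thus $g\le4mf$.

Put $\gamma=1/(8m)$ and $f'=(f-\gamma g)/(1-\gamma)$. This is a probability vector with
$$f/2\le f'\le f/(1-\gamma).$$
It satisfies (i), because $g$ can be estimated from independent runs. It satisfies (ii) after each coin is multiplied by an independent fair bit. We may therefore repeat the construction indefinitely, with the same $\gamma$. This gives routines with output laws $g^{(0)},g^{(1)},\dots$ such that
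$$f=\sum_{k\ge0}\gamma(1-\gamma)^kg^{(k)}.$$
Choose $k$ with probability $\gamma(1-\gamma)^k$ and run the $k$th routine. □

*Proof of Theorem 3(a).* Draw $\rho$ uniformly from $[1,2]$. Enumerate the open balls with centres in a countable dense set and radii $\rho2^{-k}$, $k\ge1$. The cells of level $j$ are now the atoms generated by the first $j$ balls. The diameters of the cells containing any given point tend to zero.

For each $\mu$, almost every $\rho$ makes all cell boundaries $\pi$-null. Fix $\rho$, and let $\mathcal M$ consist of the laws in (a) that have this property. The construction below depends measurably on $\rho$. We verify the hypotheses of Proposition 5 for $f_B=\pi(B)$, where $B$ runs over the $m$ cells of one level.

For (ii), use coins with success probabilities
$$\tfrac12E\inf_{x\in C_1}G_{\ell,r}(x,B^\circ),\qquad\ell,r\ge1.$$
Each needs $r\ell$ labels. By (2) and (T), these probabilities are at most $\pi(B)$. Suppose that $\pi(B)>0$. The functions $\mathbf Q^\ell(\cdot,B^\circ)$ are lower semicontinuous. The open sets on which they are positive increase with $\ell$, and cover $X$ by (R). One of the functions therefore has a positive minimum on $C_1$. Proposition 2 now gives a coin with positive success probability.

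For (i), consider the countably many numbers
$$u_B(i,\ell,r)=E\inf_{x\in C_i}G_{\ell,r}\big(x,\,B^\circ\cup(X\setminus C_i)\big)-2^{1-i}.$$
By (2) and (T), each is at most $\pi(B)$. Apply Proposition 1 to the compact set $C_i\setminus B^\circ$, and Proposition 2 to its complement. This gives
$$\sup_{\ell,r}u_B(i,\ell,r)\ge\pi(B^\circ)-2^{1-i}.$$
The supremum of all the numbers $u_B$ is thus $\pi(B)$. Each of them is the mean of a variable with values in $[-1,1]$ that can be generated from finitely many labels.

Enumerate the triples $(i,\ell,r)$. At stage $t$, estimate the first $t$ numbers $u_B$ for every $B$. Use enough independent repetitions that all errors are at most $\eta/(4m)$, except with probability $\eta2^{-t}$. Let $\hat f_B$ be the largest estimate for $B$ at this stage, minus $\eta/(4m)$. Stop if $\sum_B\hat f_B\ge1-\eta$.

Every sufficiently late stage with accurate estimates leads to a stop, so this is a routine. With probability at least $1-\eta$, all stages are accurate. Then $\hat f_B\le\pi(B)$ for all $B$, and the stopping rule forces $\pi(B)-\hat f_B\le\eta$. This proves (i).

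We can now draw a cell of any prescribed level with the probabilities $\pi(B)$. Having announced a cell of level $j$, draw cells of level $j+1$ until one of its children appears, and announce that child. The announced sequence has the law of the cells containing a $\pi$-distributed point, so the sampler succeeds. □

*Proof of Theorem 3(b).* We keep the same cells and simulate the past of a stationary chain with increasing precision. By Kolmogorov's extension theorem, there are states $Y_0,Y_1,\dots$ and labels $J_1,J_2,\dots$ such that $Y_{n-1}=w_{J_n}(Y_n)$ and $(J_1,\dots,J_n,Y_n)$ has law $\mu^n\otimes\pi$. Put
$$\Phi_{k,n}=w_{J_{k+1}}\circ\cdots\circ w_{J_n},\qquad\Phi_{n,n}=\mathrm{id},$$
so that $Y_k=\Phi_{k,n}(Y_n)$.

Let $B_0=X$. For $n\ge1$, let $B_n$ be the cell of lowest level that contains $Y_n$ and satisfies
$$w_{J_n}(B_n)\subseteq B_{n-1},\qquad\operatorname{diam}\Phi_{k,n}(B_n)\le1/n\quad(0\le k\le n).\tag{8}$$
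This cell exists almost surely, since $Y_{n-1}$ is interior to $B_{n-1}$ and each $\Phi_{k,n}$ is continuous at $Y_n$.

Fix $J_1,\dots,J_n$ and move $Y_n$ anywhere within $B_n$. By (8), each $Y_k$ stays in $B_k$. As the partitions are nested, induction on $k$ shows that $B_1,\dots,B_n$ do not change. It follows that, given $(J_k,B_k)_{k\le n}$, the pair $(J_{n+1},Y_{n+1})$ has law $\mu\otimes\pi$ conditioned on $\{(s,y):w_s(y)\in B_n\}$.

We can therefore generate $(J_{n+1},B_{n+1})$ by rejection. Read a fresh label $s$, and run the sampler of (a) until it announces a cell $B$ for which $w_s(B)$ lies inside $B_n$ or is disjoint from it. This happens almost surely: $w_s$ is continuous at the independent point $Y$, and $w_s(Y)$ has law $\pi$ and so avoids the boundary of $B_n$. In the disjoint case, start again with a new label. Otherwise accept $s$, and continue to the first cell satisfying (8) at index $n+1$.

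Stop at the first $n$ for which $\Phi_{0,n}$ is constant on $B_n$, and return its value there. In the stationary construction this value is $Y_0$, so it remains only to prove that we stop almost surely.

In forward time, the pairs consisting of a label and the state it produces form a Markov chain. By (U), this chain has a unique stationary law, so its stationary version is ergodic. With $O$ and $n_0$ as in (L), the event
$$Y_{k+n_0}\in O\quad\text{and}\quad\Phi_{k,k+n_0}\text{ is constant on }O$$
has positive probability, by independence. It therefore occurs for some $k$ almost surely. For $n\ge k+n_0$, the set $\Phi_{k+n_0,n}(B_n)$ contains $Y_{k+n_0}$ and has diameter at most $1/n$. For large $n$ it lies in $O$, and then $\Phi_{0,n}$ is constant on $B_n$. □

## 5. Examples

**Example 1 (random matrices).** Let the labels be matrices $g\in GL_m(\mathbb R)$, $m\ge2$, acting on projective space. All the maps are bijections, so $\hat Z_n(X)=X$. Suppose that the semigroup generated by the support of $\mu$ is strongly irreducible and contracting in the sense of [4]. The stationary law, known as the Furstenberg measure, is then unique [4, Chapter III], and Theorem 1 samples it from the matrices alone.

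Suppose also that $E\max(\|g\|,\|g^{-1}\|)^a<\infty$ for some $a>0$. Let $d_0$ be the sine of the angle between two lines. By Le Page's theorem [4, Chapter V], for every sufficiently small $\beta>0$ there is a $k$ with
$$\sup_{x\ne y}\ E\,\frac{d_0(\hat Z_kx,\hat Z_ky)^\beta}{d_0(x,y)^\beta}<1.$$
The metric $d_0^\beta$ is doubling, and in this metric $\mathrm{Lip}(g)\le(\|g\|\|g^{-1}\|)^{2\beta}$. So (W) holds for small $\beta$, and precision $\varepsilon$ takes $O(\log(1/\varepsilon))$ matrices on average.

**Example 2 (expanding maps with unknown noise).** On a torus let $w_s(x)=f(x)+s$, where $f$ is Lipschitz and onto, and may be expanding. Again $\hat Z_n(X)=X$. If $\mu$ has a positive Lipschitz density, then $x\mapsto\mathbf P(x,\cdot)$ is Lipschitz in total variation and (1) holds with $n_0=1$. Hence $\mathrm{Lip}(\mathbf P^k)\le C(1-\alpha)^{k-1}$, and Theorem 2 applies. The coalescing representation of [2] also exists here, but its construction uses the unknown density.

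**Example 3 (a reflected recursion).** On $[0,\infty)$ let $w_s(x)=\max(0,f(x)+s)$, with $f$ continuous. Consider all laws $\mu$ with support $\mathbb R$ for which there is a stationary law with mean at most a given constant. Conditions (F), (R) and (T) are immediate. Every stationary law charges $\{0\}$. This gives (U), since two distinct stationary laws would yield two mutually singular ones. Condition (L) holds with $O=[0,1)$. One procedure thus returns an exact stationary point in finite time for this whole class, however slowly the chains converge.

**Example 4 (neither (T) nor (R) can be dropped).** On $\{0,1,\dots\}$, let $\mu_0$ always choose the map $x\mapsto\max(0,x-1)$. Let $\mu_m$ choose the constant $m^2$ with probability $1/m$, and the first map otherwise. All these laws satisfy (F), (U) and (R). A sampler that succeeds under $\mu_0$ announces $\{0\}$ within $n$ labels with probability at least $1/2$, for some $n$. Under $\mu_m$ it then does so with probability at least $\frac12(1-1/m)^n$. For large $m$ this exceeds the stationary probability $(1-1/m)^{m^2}$.

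Next, on $\mathbb Z\setminus\{0\}$, take the maps "one step right" and "one step left", with steps to zero suppressed. Give the first map probability $1/3$ or $2/3$. Both laws satisfy (F), (U) and a common condition (T). Their stationary laws live on opposite half-lines. Every finite sequence of labels has positive probability under both laws, so no sampler succeeds for both.

**Example 5 (single transitions do not suffice).** Theorem 1 fails if the sampler can only draw from $\mathbf P(x,\cdot)$ at chosen points $x$. Let $\lambda$ be Lebesgue measure on $[0,1]$, and consider the Feller kernels
$$\mathbf P_*(x,\cdot)=\lambda,\qquad\mathbf P_a(x,\cdot)=(1-|x-a|)\delta_x+|x-a|\lambda.$$
A stationary law of $\mathbf P_a$ satisfies $|x-a|\,d\pi(x)=c\,dx$ for some constant $c$. Finiteness forces $c=0$, so $\pi=\delta_a$.

Suppose that a sampler succeeds for $\mathbf P_*$. With positive probability it announces a subset of $[\frac12,1]$ after finitely many draws. For all but countably many $a$, it almost surely never draws from the state $a$. Choose such an $a<\frac12$. Since $\mathbf P_a(x,\cdot)\ge|x-a|\lambda$, the same event has positive probability under $\mathbf P_a$, and the sampler fails there.

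## References

[1] S. Asmussen, P. W. Glynn and H. Thorisson, Stationarity detection in the initial transient problem, *ACM Trans. Model. Comput. Simul.*, **2** (1992) 130–157.

[2] K. B. Athreya and Ö. Stenflo, Perfect sampling for Doeblin chains, *Sankhyā*, **65** (2003) 763–777. Numbering refers to the preprint.

[3] A. Beskos, S. Peluchetti and G. O. Roberts, ε-strong simulation of the Brownian path, *Bernoulli*, **18** (2012) 1223–1248.

[4] P. Bougerol and J. Lacroix, *Products of random matrices with applications to Schrödinger operators*, Part A, Birkhäuser, Boston, 1985.

[5] L. Breiman, The strong law of large numbers for a class of Markov chains, *Ann. Math. Statist.*, **31** (1960) 801–803.

[6] S. B. Connor and W. S. Kendall, Perfect simulation for a class of positive recurrent Markov chains, *Ann. Appl. Probab.*, **17** (2007) 781–808.

[7] J. M. Flegal and R. Herbei, Exact sampling for intractable probability distributions via a Bernoulli factory, *Electron. J. Stat.*, **6** (2012) 10–37.

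[8] S. G. Foss and R. L. Tweedie, Perfect simulation and backward coupling, *Stochastic Models*, **14** (1998) 187–203.

[9] S. Galatolo, M. Hoyrup and C. Rojas, Dynamics and abstract computability: computing invariant measures, *Discrete Contin. Dyn. Syst.*, **29** (2011) 193–212.

[10] P. W. Glynn and C.-H. Rhee, Exact estimation for Markov chain equilibrium expectations, *J. Appl. Probab.*, **51A** (2014) 377–389.

[11] M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.*, **4** (1994) 213–219.

[12] W. S. Kendall, Geometric ergodicity and perfect simulation, *Electron. Commun. Probab.*, **9** (2004) 140–151.

[13] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts, Simulating events of unknown probabilities via reverse time martingales, *Random Structures Algorithms*, **38** (2011) 441–452.

[14] L. Lovász and P. Winkler, Exact mixing in an unknown Markov chain, *Electron. J. Combin.*, **2** (1995) R15.

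[15] D. J. Murdoch and P. J. Green, Exact sampling from a continuous state space, *Scand. J. Statist.*, **25** (1998) 483–502.

[16] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.*, **15** (2005) 93–115.

[17] Y. Ollivier, Ricci curvature of Markov chains on metric spaces, *J. Funct. Anal.*, **256** (2009) 810–864.

[18] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms*, **9** (1996) 223–252.

[19] J. G. Propp and D. B. Wilson, How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph, *J. Algorithms*, **27** (1998) 170–217.

[20] A. Wald, Note on the consistency of the maximum likelihood estimate, *Ann. Math. Statist.*, **20** (1949) 595–601.

[21] N. Whiteley and A. Lee, Perfect sampling for nonhomogeneous Markov chains and hidden Markov models, *Ann. Appl. Probab.*, **26** (2016) 3044–3077.
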